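\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title{Delayed Information in Queues:\\ A Short Proof of the Critical Delay Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When customers choose between two queues using old information, the balanced state
of the system can lose its stability. Pender, Rand and Wesson computed the critical
delay in a fluid model with logit choice, arrival rate $\lambda$ and service rate
$\mu$. We give a short proof of their theorem: if $\lambda>2\mu$, the balanced
equilibrium is locally exponentially stable for every constant delay below
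$2\arccos(-2\mu/\lambda)/\sqrt{\lambda^2-4\mu^2}$ and unstable for every delay above
it. The proof keeps the delay fixed and observes that one angle is monotone along one
explicit arc. After the usual linearization, it needs only the intermediate value
theorem. The same idea proves their equation for the critical window in the moving
average model, identifies which of its solutions are critical, and counts the unstable
characteristic roots in both models.
\end{abstract}

\section{Introduction}\label{sec_intro}

Hospitals and amusement parks publish congestion figures so that customers can head
for the shorter line. These figures are often out of date when they are used, and then
too many customers may choose a line that is no longer short. A manager therefore needs
to know how old the information can be before it stops balancing the system.
\citet{prw2016,prw2017} answered this question for two fluid models, one with a constant
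delay and one with a moving average. \citet{nprw2019} later studied the size of the
resulting oscillations. In each model, the mathematical task is to decide whether a
transcendental equation has a root in the right half-plane.

For a constant delay, the answer goes back to \citet{hayes1950}, and three lines of
work bear on its proof. The first follows the roots as the delay grows; see
\citet{cooke1982} and, for a recent account with complex coefficients,
\citet{kapica2023}. One finds the delays that give imaginary roots and computes the
direction in which those roots cross the axis. One then uses Rouch\'e's theorem and a
bound on the roots to show that the number of unstable roots changes in no other way,
starting from zero delay. The first two steps are carried out in \cite{prw2016}, and the
third is left implicit there. The second line of work expresses the roots through the
complex branches of the Lambert $W$ function, as in the appendix of
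\citet{nishiguchi2021}.

The third line is the closest to this paper. It separates the characteristic equation
into conditions on modulus and angle, as in the root locus method of
\citet{evans1950}. \citet{breda2018} place the roots on the intersection of two curves
and derive stability criteria from one of them. \citet{wang2014} uses the two conditions
to give an elementary necessary condition for instability of
$\dot x(t)=-kx(t-\tau)$. Thus the separation and the modulus curve are known. The step
on which our proof rests is that, in the first quadrant, \emph{the angle is monotone
along the modulus curve}. This excludes unstable roots below the threshold and produces
them above it, both at once. The resulting criterion is the phase margin test of control
theory, but we do not need the argument principle by which that test is usually
justified.

The linear equation behind the moving average model has also been studied, by
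\citet{funakubo2005} and \citet{hara2008}. We offer a simpler derivation, and do not
claim either stability region as new.

\subsection{Main Contributions of Paper}

\begin{itemize}
\item We prove the critical delay formula of \cite[Theorem 2.1]{prw2016}, including
local stability below the threshold and instability everywhere above it. One
monotonicity observation replaces the three steps of the crossing method.
\item We prove the moving average equation of \cite[Theorem 3.1]{prw2016} in the same
way, and sharpen it to a necessary and sufficient condition for a window to be critical.
\item In both models, the proof gives the exact number of characteristic roots in the
right half-plane at every delay.
\end{itemize}

\subsection{Organization of Paper}

Section~\ref{sec_CD} contains the main proof, for the constant delay, and then reads off
the Hopf curves. Section~\ref{sec_MA} does the same for the moving average.
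Section~\ref{sec_conclusion} discusses the scope of the argument.

\section{Constant Delay Fluid Model}\label{sec_CD}

Throughout, $\lambda,\mu,\Delta>0$. Customers arrive at total rate $\lambda$ to two
infinite-server queues with service rate $\mu$. They see a report $m_i(t)$ of the queue
length $q_i(t)$ and choose by the multinomial logit rule, so that
\begin{equation}\label{model}
\dot q_i(t)=\lambda\,\frac{e^{-m_i(t)}}{e^{-m_1(t)}+e^{-m_2(t)}}-\mu q_i(t),
\qquad i=1,2,
\end{equation}
with continuous initial functions on $[-\Delta,0]$. In this section,
$m_i(t)=q_i(t-\Delta)$.

Like \cite{prw2016}, we pass from the nonlinear system to its linearization by the
standard principle of linearized stability \cite[Chapter VII]{diekmann1995}:
\begin{quote}
An equilibrium of an autonomous retarded differential equation with bounded delay and
$C^1$ right-hand side is locally exponentially stable if all characteristic roots of
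its linearization have negative real part. It is unstable if some root has positive
real part.
\end{quote}
This is the only result on delay equations that we use. Below, \emph{stable} means
locally exponentially stable, and a delay is \emph{critical} if some characteristic
root lies on the imaginary axis.

\begin{theorem}\label{thm_CD}
The constant delay model has the unique equilibrium $q_1=q_2=\lambda/(2\mu)$. If
$\lambda\le2\mu$, it is stable for every $\Delta$. If $\lambda>2\mu$, it is stable for
$\Delta<\Delta_{cr}$ and unstable for $\Delta>\Delta_{cr}$, where
\begin{equation}\label{crit}
\boxed{\;\Delta_{cr}=\frac{2\arccos(-2\mu/\lambda)}{\sqrt{\lambda^2-4\mu^2}}\;}.
\end{equation}
At $\Delta=\Delta_{cr}$, the only characteristic roots with nonnegative real part are
the simple roots $\pm i\omega$, where $\omega=\frac12\sqrt{\lambda^2-4\mu^2}$.
\end{theorem}

\begin{proof}
We first derive the characteristic equation and then locate its roots.

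\paragraph{Reducing to one equation}
The sum $s=q_1+q_2$ and the difference $d=q_1-q_2$ satisfy
\begin{equation}\label{sumdiff}
\dot s=\lambda-\mu s,\qquad \dot d=-\mu d-\lambda\tanh\frac{m_1-m_2}{2}.
\end{equation}
At an equilibrium, $s=\lambda/\mu$ and $\mu d+\lambda\tanh(d/2)=0$, which forces $d=0$.
The sum contributes only the root $-\mu$. The difference has the linearization
$\dot d(t)=-\mu d(t)-\frac\lambda2d(t-\Delta)$, whose characteristic equation is
\begin{equation}\label{char}
(r+\mu)e^{r\Delta}=-\lambda/2.
\end{equation}

\paragraph{Separating modulus and angle}
Roots come in conjugate pairs, so it suffices to consider $r=x+iy$ with $x,y\ge0$. For
such $r$, Equation~\ref{char} is equivalent to the two conditions
\begin{align}
y^2&=\frac{\lambda^2}{4}e^{-2x\Delta}-(x+\mu)^2,\label{modulus}\\
\theta&:=y\Delta+\arctan\frac{y}{x+\mu}\in\{\pi,3\pi,5\pi,\dots\}.\label{angle}
\end{align}
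As $x$ increases from $0$, the right side of Equation~\ref{modulus} decreases strictly
from $\lambda^2/4-\mu^2$ to $-\infty$. If $\lambda\le2\mu$, any solution of
Equation~\ref{modulus} therefore has $y=0$ and $\theta=0$. There is then no root in the
quadrant, and the equilibrium is stable.

\paragraph{Following the arc}
If $\lambda>2\mu$, Equation~\ref{modulus} describes an arc from $i\omega$ to the
positive real axis, along which $x$ increases and $y$ decreases. Both terms of $\theta$
thus decrease strictly and continuously to $0$. Since
$\arctan(\omega/\mu)=\pi-\arccos(-2\mu/\lambda)$, the initial value of $\theta$ is
\begin{equation}\label{Theta}
\Theta=\omega\Delta+\arctan\frac\omega\mu=\pi+\omega(\Delta-\Delta_{cr}).
\end{equation}
Hence the quadrant contains exactly one root for each odd multiple of $\pi$ in
$(0,\Theta]$, and no others. That root is $i\omega$ if the multiple equals $\Theta$, and
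has $x>0$ otherwise.

By Equation~\ref{Theta}, the quadrant contains no root if $\Delta<\Delta_{cr}$, only
$i\omega$ if $\Delta=\Delta_{cr}$, and a root with $x>0$ if $\Delta>\Delta_{cr}$. All
these roots are simple, because the left side of Equation~\ref{char} has derivative
$(1+\Delta(r+\mu))e^{r\Delta}\ne0$ for $x\ge0$.
\end{proof}

\subsection{Hopf Curves for the Constant Delay}

The proof has also located all the later critical delays. We record them together with
the crossing speed of \cite[Proposition 2.2]{prw2016}. This speed was not needed above,
but its positivity is the transversality condition for a Hopf bifurcation.

\begin{proposition}
Let $\lambda>2\mu$. The critical delays are exactly
$\Delta_k=\Delta_{cr}+2\pi k/\omega$, $k=0,1,2,\dots$. The number of roots with positive
real part is twice the number of $k$ with $\Delta_k<\Delta$. At $\Delta=\Delta_k$, the
root through $i\omega$ satisfies
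\[
\Re\frac{dr}{d\Delta}=\frac{\omega^2}{(1+\mu\Delta_k)^2+\omega^2\Delta_k^2}>0.
\]
\end{proposition}

\begin{proof}
The first two claims restate the count above, since
$\Theta-(2k+1)\pi=\omega(\Delta-\Delta_k)$. For the third, implicit differentiation of
Equation~\ref{char} at a simple root gives
$dr/d\Delta=-r(r+\mu)/(1+\Delta(r+\mu))$. Set $r=i\omega$ and take the real part.
\end{proof}

\section{Moving Average Delay Fluid Model}\label{sec_MA}

We now keep Equation~\ref{model} and let the report be an average over a window of
length $\Delta$:
\[
m_i(t)=\frac1\Delta\int_{t-\Delta}^tq_i(u)\,du.
\]
For $\Delta<\lambda/\mu^2$, the relevant frequency and angle are now
\[
\omega=\sqrt{\frac\lambda\Delta-\mu^2},\qquad
\Phi(\Delta)=\omega\Delta+2\arctan\frac\omega\mu.
\]
The arc in this model begins and ends on the imaginary axis, and we take one derivative
to see that the angle is monotone along it.

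\begin{theorem}\label{thm_MA}
The moving average model has the unique equilibrium $q_1=q_2=\lambda/(2\mu)$. If
$\Delta\ge\lambda/\mu^2$, the equilibrium is stable and $\Delta$ is not critical. If
$\Delta<\lambda/\mu^2$, the following hold.
\begin{enumerate}
\item The equilibrium is stable if $\Phi(\Delta)<2\pi$ and unstable if
$\Phi(\Delta)>2\pi$. The number of roots with positive real part is twice the number of
integers $k\ge1$ with $2\pi k<\Phi(\Delta)$.
\item The delay $\Delta$ is critical if and only if $\Phi(\Delta)\in\{2\pi,4\pi,\dots\}$.
\end{enumerate}
Every critical delay satisfies
\begin{equation}\label{crit2}
\boxed{\;\sin\left(\Delta\sqrt{\frac\lambda\Delta-\mu^2}\right)
+\frac{2\mu\Delta}{\lambda}\sqrt{\frac\lambda\Delta-\mu^2}=0\;}.
\end{equation}
\end{theorem}

\begin{proof}
The steps are those of Theorem~\ref{thm_CD}.

\paragraph{Reducing to one equation}
Equation~\ref{sumdiff} still holds and gives the same equilibrium. With
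$c=\lambda/(2\Delta)$, the characteristic equation for the difference is
\[
r+\mu+c\int_0^\Delta e^{-ru}\,du=0.
\]
It has no real root $r\ge0$, so it suffices to find the roots $r=x+iy$ with $x\ge0$ and
$y>0$. Multiplying by $r$, we see that for these it is equivalent to
\begin{equation}\label{char2}
P(r)e^{r\Delta}=c,\qquad P(r)=r^2+\mu r+c=(r-p_1)(r-p_2).
\end{equation}
Both $p_j$ have negative real part because $\mu,c>0$. On the open half-plane
$\Re r>\max_j\Re p_j$, both factors of $P$ have positive real part, so
$P(r)\notin(-\infty,0]$. There the principal logarithm defines
\[
F(r)=r\Delta+\Log\frac{P(r)}{c},\qquad\text{with}\qquad
\Re F'(r)=\Delta+\sum_{j=1}^2\Re\frac1{r-p_j}>\Delta.
\]
Equation~\ref{char2} says that $F(r)\in2\pi i\mathbb Z$. Its roots in this half-plane
are simple, since $F'\ne0$.

\paragraph{Separating modulus and angle}
For fixed $y$, the function $\Re F(x+iy)$ increases in $x$ with slope greater than
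$\Delta$. It therefore has at most one zero, and it has a zero with $x\ge0$ exactly when
$\Re F(iy)\le0$. The sign of $\Re F(iy)$ is that of
\[
|P(iy)|^2-c^2=y^2\left(y^2+\mu^2-\lambda/\Delta\right).
\]
If $\Delta\ge\lambda/\mu^2$, this is positive for all $y>0$, so there is no root with
$x\ge0$. Otherwise the zeros of $\Re F$ in the closed first quadrant form an arc
$r(y)=x(y)+iy$, $0\le y\le\omega$, with $x=0$ at both ends and $x>0$ between them. The
arc is smooth by the implicit function theorem.

\paragraph{Following the arc}
Write $F(r(y))=i\theta(y)$. Differentiation gives $x'+i=i\theta'/F'$, whose imaginary
part is $1=\theta'\,\Re(1/F')$. Since $\Re F'>0$, it follows that $\theta'>0$. Also
$\theta(0)=0$, and $\theta(\omega)=\Phi(\Delta)$ because
$P(i\omega)=\frac12(\mu+i\omega)^2$.

Hence there is exactly one root with $x\ge0$ and $y>0$ for each multiple of $2\pi$ in
$(0,\Phi(\Delta)]$, and no others. That root is $i\omega$ if the multiple equals
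$\Phi(\Delta)$, and has $x>0$ otherwise. This proves both numbered claims. At a critical
delay we have $P(i\omega)=ce^{-i\omega\Delta}$. Its imaginary part is
$\mu\omega=-c\sin\omega\Delta$, which is Equation~\ref{crit2}.
\end{proof}

\subsection{Hopf Curves for the Moving Average}

The critical curves $\Phi=2\pi k$ are easiest to see in the variables
$\rho=\lambda/(2\mu)$ and $\psi=2\arctan(\omega/\mu)$. As $\Delta$ increases from $0$
to $\lambda/\mu^2$, the angle $\psi$ decreases from $\pi$ to $0$. Since
$\sin\psi=2\mu\omega/(\mu^2+\omega^2)=\omega\Delta/\rho$, we have
\begin{equation}\label{concave}
\Phi=\psi+\rho\sin\psi.
\end{equation}

\begin{proposition}
Let $\rho_*\approx4.603$ be the unique solution in $(1,\infty)$ of
\[
\arccos(-1/\rho)+\sqrt{\rho^2-1}=2\pi.
\]
If $\rho<\rho_*$, the equilibrium of the moving average model is stable for every
$\Delta$. If $\rho>\rho_*$, the equation $\Phi(\Delta)=2\pi$ has exactly two solutions
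$\Delta_-<\Delta_+$. The equilibrium is then unstable for $\Delta_-<\Delta<\Delta_+$,
and stable for $\Delta<\Delta_-$ and for $\Delta>\Delta_+$.
\end{proposition}

\begin{proof}
The right side of Equation~\ref{concave} is strictly concave on $[0,\pi]$, with end
values $0$ and $\pi$. For $\rho\le1$ it is increasing, so it stays below $2\pi$. For
$\rho>1$ its maximum is $\arccos(-1/\rho)+\sqrt{\rho^2-1}$. This has derivative
$\sqrt{\rho^2-1}/\rho$ and increases from $\pi$ to infinity, so it passes $2\pi$ exactly
once. The claims follow from concavity and Theorem~\ref{thm_MA}.
\end{proof}

For example, $\lambda=10$ and $\mu=1$ give $\Delta_-\approx2.14$ and
$\Delta_+\approx5.96$. This agrees with the simulations in \cite{prw2016}, which
converge at $\Delta=2$ and oscillate at $\Delta=4$.

\begin{remark}
Equation~\ref{crit2} alone does not make a delay critical. It reads
$\sin(\rho\sin\psi)+\sin\psi=0$, so it also holds when $\rho\sin\psi-\psi=\pi$. For
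$\rho=5$ this happens at some $\psi\in(0,\pi/2)$, since $5-\pi/2>\pi$. There
$\Phi=\pi+2\psi<2\pi$, and all roots have negative real part.
\end{remark}

\section{Conclusion and Future Research}\label{sec_conclusion}

In both models, the characteristic roots in the first quadrant lie on one arc, and a
monotone angle enumerates them. The value of that angle at $i\omega$ gives the critical
delays and the number of unstable roots, with no need to track any root as the delay
changes.

These results concern the local stability of the balanced state. They do not decide
nonlinear stability exactly at a threshold, nor the uniqueness or stability of the limit
cycles observed numerically in \cite{prw2016}. A natural next question is which other
ways of weighting past queue lengths lead to a single arc with a monotone angle.

\begin{thebibliography}{99}

\bibitem[Breda et~al.(2018)]{breda2018}
D.~Breda, G.~Menegon, and M.~Nonino.
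\newblock Delay equations and characteristic roots: stability and more from a single
curve.
\newblock \emph{Electronic Journal of Qualitative Theory of Differential Equations},
No.~89, 1--22, 2018.

\bibitem[Cooke and Grossman(1982)]{cooke1982}
K.~L. Cooke and Z.~Grossman.
\newblock Discrete delay, distributed delay and stability switches.
\newblock \emph{Journal of Mathematical Analysis and Applications}, 86:592--627, 1982.

\bibitem[Diekmann et~al.(1995)]{diekmann1995}
O.~Diekmann, S.~A. van Gils, S.~M. Verduyn Lunel, and H.-O. Walther.
\newblock \emph{Delay Equations: Functional-, Complex-, and Nonlinear Analysis}.
\newblock Springer, 1995.

\bibitem[Evans(1950)]{evans1950}
W.~R. Evans.
\newblock Control system synthesis by root locus method.
\newblock \emph{Transactions of the AIEE}, 69:66--69, 1950.

\bibitem[Funakubo et~al.(2005)]{funakubo2005}
M.~Funakubo, T.~Hara, and S.~Sakata.
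\newblock Asymptotic stability for the linear integro-differential equation
$\dot x(t)=ax(t)-b\int_{t-h}^tx(s)\,ds$.
\newblock \emph{RIMS K\^oky\^uroku}, 1445:56--66, 2005.

\bibitem[Hara and Sakata(2008)]{hara2008}
T.~Hara and S.~Sakata.
\newblock An application of Hurwitz's theorem to the analysis of characteristic roots
(in Japanese).
\newblock \emph{RIMS K\^oky\^uroku}, 1582:161--166, 2008.

\bibitem[Hayes(1950)]{hayes1950}
N.~D. Hayes.
\newblock Roots of the transcendental equation associated with a certain
difference-differential equation.
\newblock \emph{Journal of the London Mathematical Society}, 25:226--232, 1950.

\bibitem[Kapica and Zawiski(2023)]{kapica2023}
R.~Kapica and R.~Zawiski.
\newblock Conditions for asymptotic stability of first order scalar
differential-difference equation with complex coefficients.
\newblock \emph{Archives of Control Sciences}, 33(3):607--629, 2023.

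\bibitem[Nishiguchi(2021)]{nishiguchi2021}
J.~Nishiguchi.
\newblock Stability region and critical delay.
\newblock arXiv:2109.10426, 2021.

\bibitem[Novitzky et~al.(2019)]{nprw2019}
S.~Novitzky, J.~Pender, R.~H. Rand, and E.~Wesson.
\newblock Nonlinear dynamics in queueing theory: Determining the size of oscillations
in queues with delay.
\newblock \emph{SIAM Journal on Applied Dynamical Systems}, 18(1):279--311, 2019.

\bibitem[Pender et~al.(2016)]{prw2016}
J.~Pender, R.~H. Rand, and E.~Wesson.
\newblock Managing information in queues: The impact of giving delayed information to
customers.
\newblock arXiv:1610.01972, 2016.

\bibitem[Pender et~al.(2017)]{prw2017}
J.~Pender, R.~H. Rand, and E.~Wesson.
\newblock Queues with choice via delay differential equations.
\newblock \emph{International Journal of Bifurcation and Chaos}, 27(4):1730016, 2017.

\bibitem[Wang(2014)]{wang2014}
Z.~J. Wang.
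\newblock On the instability and critical damping conditions, $k\tau=1/e$ and
$k\tau=\pi/2$, of the equation $\dot\theta=-k\theta(t-\tau)$.
\newblock arXiv:1404.4763, 2014.

\end{thebibliography}
\end{document}
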